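# A SHORT PROOF OF THE EXPLICIT SOLUTION OF INTERVAL SEMIDEFINITE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1993 Wolkowicz found all the optimal solutions of

$$(IVP)\qquad \text{maximize trace}\,CX\quad\text{subject to}\quad L\preceq A(X)\preceq U,$$

when the linear operator $A$ is onto and the program is feasible with finite value. He also found a family of optimal solutions of the dual program, taken relative to the minimal cone. We derive both results from one evaluation of the duality gap. Once the matrices in the statement are formed, the argument rests on a single fact: a positive semidefinite matrix has a nonnegative diagonal, and a zero diagonal entry forces a zero row. The matrix $U-L$ may be singular. The same fact shows that Wolkowicz's family contains every dual optimal solution.

**Key words:** Semidefinite programming, interval constraints, weak duality, minimal cone.

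**AMS Subject Classification:** Primary 90C22, Secondary 90C46, 15A45.

## 1 INTRODUCTION

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with $\langle C,X\rangle=\operatorname{trace}CX$. Write $X\preceq Y$ when $Y-X$ is positive semidefinite. Given $C\in\mathcal S^n$, bounds $L,U\in\mathcal S^m$, and a linear map $A$ of $\mathcal S^n$ *onto* $\mathcal S^m$, this note concerns the program

$$\textbf{(IVP)}\qquad\begin{array}{ll}\text{maximize}&\langle C,X\rangle\\ \text{subject to}&L\preceq A(X)\preceq U.\end{array}$$

Ben-Israel and Charnes [1] solved its analogue for the coordinatewise order, and Vanderbei and Yang [9] solved a related semidefinite program with equality constraints. The solution of (IVP) is Theorem 2.2 of Wolkowicz [11]. His proof passes through a chain of equivalent programs and invokes simultaneous diagonalization of multipliers and slacks, majorization, and optimality conditions drawn from [10]. The multipliers are then to be checked by a separate substitution. We know of no other proof of the full statement.

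Short proofs are known for the primal assertion on the interval $0\preceq X\preceq I$. This case is the quantum Neyman–Pearson lemma of Helstrom [4] and Holevo [5]. It is proved with support projections in [6, Lemma 3] and [7, Theorem 5.3]. Closest to our treatment of equality is [3, Lemma 25], which argues from diagonal entries when the objective matrix is nonsingular. These results do not address the multipliers when $U-L$ is singular. In that case there may be no positive semidefinite optimal pair of multipliers at all.

Our point is that the check of the multipliers can serve as the whole proof. Their duality gap at an arbitrary feasible point is a positive combination of diagonal entries of the two transformed slack matrices. Its zeros are exactly the matrices in Wolkowicz's formula. The normal form and the formulas below are his, duality relative to the minimal cone comes from [2, 10], and weak duality and the zero-row fact are classical. What we contribute is the shorter argument.

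Theorem 2.1 is Wolkowicz's theorem in full, and Corollary 2.1 is the converse of its dual assertion. No result from the references is used in the proofs. Section 3 compares the arguments and gives an example.

## 2 THEORETICAL RESULTS

Fix a linear map $A^-$ with $AA^-A=A$ and put $\bar C=(A^-)^*(C)$, where $*$ denotes the adjoint. Let $\mathcal N(A)$ be the null space of $A$. If (IVP) is feasible with finite value, then

$$C\perp\mathcal N(A),\tag{2.1}$$

because adding an element of $\mathcal N(A)$ preserves feasibility. Conversely, Theorem 2.1 produces a maximizer whenever (IVP) is feasible and (2.1) holds.

**Lemma 2.1** *Assume (2.1). Then $\bar C$ is the unique solution of $A^*(S)=C$. For each $Y\in\mathcal S^m$, the solution set of $A(X)=Y$ is $A^-(Y)+\mathcal N(A)$.*

**Proof.** Since $X-A^-A(X)\in\mathcal N(A)$, we have $\langle C,X\rangle=\langle C,A^-A(X)\rangle=\langle\bar C,A(X)\rangle$ for all $X$. Since $A$ is onto, $A^*$ is one-to-one and $AA^-$ is the identity. □

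Hence $X$ solves (IVP) exactly when $Y=A(X)$ solves

$$\textbf{(SIVP)}\qquad\begin{array}{ll}\text{maximize}&\langle\bar C,Y\rangle\\ \text{subject to}&L\preceq Y\preceq U.\end{array}$$

Assume that the feasible set $\mathcal F$ of (SIVP) is nonempty, and put $E=U-L$. Let $\mathcal P$ be the positive semidefinite cone in $\mathcal S^m$. A *face* is a convex cone $K\subset\mathcal P$ that contains two elements of $\mathcal P$ whenever it contains their sum. The *minimal cone* $\mathcal P^f$ is the smallest face containing $E$. Since $E=(Y-L)+(U-Y)$, it contains $\mathcal F-L$ and $U-\mathcal F$. Each of these sets contains $E$, so $\mathcal P^f$ is also the smallest face containing either one, which is the definition in [11].

With $(\mathcal P^f)^+=\{S\in\mathcal S^m:\langle S,Z\rangle\ge0\text{ for all }Z\in\mathcal P^f\}$, the dual program is

$$\textbf{(DSIVP)}\qquad\begin{array}{ll}\text{minimize}&\langle U,S_2\rangle-\langle L,S_1\rangle\\ \text{subject to}&S_2-S_1=\bar C,\quad S_1,S_2\in(\mathcal P^f)^+.\end{array}$$

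In the dual of (IVP) the equation reads $A^*(S_2-S_1)=C$. Under (2.1), Lemma 2.1 shows that the two duals coincide. For $Y\in\mathcal F$ and any dual feasible pair, the *gap* between the objective values is

$$\langle U,S_2\rangle-\langle L,S_1\rangle-\langle\bar C,Y\rangle=\langle S_1,Y-L\rangle+\langle S_2,U-Y\rangle\ge0.\tag{2.2}$$

This is weak duality. Our other tool is the following fact.

$$\text{If }W\succeq0,\text{ then }W_{ii}\ge0,\text{ and }W_{ii}=0\text{ forces row and column }i\text{ to vanish.}\tag{2.3}$$

It follows from the principal minors of orders one and two, the latter giving $W_{ij}^2\le W_{ii}W_{jj}$.

Next come the matrices in the statement. Blocks of order zero are allowed. Take any nonsingular $M$ such that

$$MEM^t=\bar E=\operatorname{diag}(I_k,0),\qquad\bar C=M^t(\bar D+\bar G)M,\tag{2.4}$$

where $\bar D=\operatorname{diag}(d_1,\dots,d_k,0,\dots,0)$, the leading $k\times k$ block of $\bar G$ is zero, and the zeros among $d_1,\dots,d_k$ are $d_1,\dots,d_h$. To obtain such an $M$, choose a nonsingular $Q$ with $QEQ^t=\bar E$. Then choose an orthogonal $P$ that diagonalizes the leading $k\times k$ block of $Q^{-t}\bar CQ^{-1}$, zero eigenvalues first, and put $M=\operatorname{diag}(P,I)\,Q$. This is the matrix $\bar PQ$ of [11].

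Let $J$ be the diagonal matrix, indexed by $h<i\le k$, with entry $1$ where $d_i>0$ and $0$ where $d_i<0$. For $T\in\mathcal S^h$ put

$$D_1=\operatorname{diag}(T,J,0)\in\mathcal S^m,\qquad D_2=\bar E-D_1.$$

Whatever $T$ is, the products $D_1\bar D$ and $D_2\bar D$ are diagonal. The first keeps only the positive entries of $\bar D$, and the second only the negative ones.

**Theorem 2.1 (Wolkowicz)** *Let (IVP) be feasible and let (2.1) hold. For $T\in\mathcal S^h$ with $0\preceq T\preceq I$, and $R\in\mathcal S^m$ with zero leading $k\times k$ block, define*

$$Z_1=M^{-1}D_1M^{-t},\qquad Z_2=M^{-1}D_2M^{-t},$$

$$S_1=-M^t(D_2\bar D+R)M,\qquad S_2=M^t(D_1\bar D+\bar G-R)M.\tag{2.5}$$

*Every such pair $(S_1,S_2)$ is optimal for the duals of both (SIVP) and (IVP). As $T$ varies, the optimal solutions of (SIVP) are exactly the matrices*

$$Y=L+Z_1=U-Z_2,$$

*and those of (IVP) are exactly the matrices*

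$$X\in A^-(L+Z_1)+\mathcal N(A)=A^-(U-Z_2)+\mathcal N(A).$$

**Proof.** Write $\hat Z=MZM^t$, so that $\langle M^tHM,Z\rangle=\langle H,\hat Z\rangle$. By (2.3), the matrices $Z\succeq0$ with $\hat Z_{ii}=0$ for all $i>k$ form a face, and on this face $\hat Z$ vanishes outside the leading $k\times k$ block. The face contains $E$, and hence $\mathcal P^f$. Since $R$ and $\bar G$ vanish inside that block,

$$\langle S_1,Z\rangle=\sum_{d_i<0}|d_i|\,\hat Z_{ii},\qquad\langle S_2,Z\rangle=\sum_{d_i>0}d_i\,\hat Z_{ii}\qquad(Z\in\mathcal P^f).\tag{2.6}$$

These sums are nonnegative, and $S_2-S_1=M^t(\bar D+\bar G)M=\bar C$. So $(S_1,S_2)$ is dual feasible.

A matrix $Y$ is feasible exactly when $W=M(Y-L)M^t$ satisfies $0\preceq W\preceq\bar E$. In that case $Y-L\in\mathcal P^f$, so $W$ vanishes outside the leading block. By (2.6), the gap (2.2) equals

$$\sum_{d_i<0}|d_i|\,W_{ii}+\sum_{d_i>0}d_i\,(\bar E-W)_{ii}.\tag{2.7}$$

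By (2.3), this is zero if and only if row and column $i$ vanish in $W$ when $d_i<0$, and in $\bar E-W$ when $d_i>0$. That is, $W=\operatorname{diag}(T,J,0)$ for some $T\in\mathcal S^h$. Such a matrix lies between $0$ and $\bar E$ if and only if $0\preceq T\preceq I$.

Thus the feasible points with zero gap are exactly the matrices $L+Z_1=U-Z_2$, and $T=0$ gives one. By weak duality, $(S_1,S_2)$ is optimal and these points form the optimal set of (SIVP). Lemma 2.1 carries both conclusions over to (IVP). □

Taking $Y=L$, so that $W=0$ in (2.7), shows that the common optimal value is

$$\langle\bar C,L\rangle+\sum_{i=1}^k\max(d_i,0).\tag{2.8}$$

The theorem does not say that (2.5) exhausts the dual optimal set, but this too follows from (2.3). The diagonal estimate used below is standard; see e.g. [8].

**Corollary 2.1** *Under the hypotheses of Theorem 2.1, every optimal pair for (DSIVP) has the form (2.5).*

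**Proof.** Write an optimal pair as $S_j'=M^tH_jM$, $j=1,2$, and let $N_j$ be the leading $k\times k$ block of $H_j$. Then $N_2-N_1=\operatorname{diag}(d_1,\dots,d_k)$. If $u$ is a unit vector supported on the first $k$ coordinates, then $0\preceq uu^t\preceq\bar E$. Therefore $M^{-1}uu^tM^{-t}\in\mathcal P^f$ and $u^tH_ju\ge0$. Hence $N_1,N_2\succeq0$, and so $(N_2)_{ii}\ge\max(d_i,0)$.

The dual objective is $\langle\bar C,L\rangle+\langle S_2',E\rangle=\langle\bar C,L\rangle+\operatorname{trace}N_2$. By (2.8), $(N_2)_{ii}=\max(d_i,0)$ for every $i$, and then $(N_1)_{ii}=\max(-d_i,0)$. One of these two entries is zero, and $N_1,N_2$ agree off the diagonal, so both matrices are diagonal by (2.3). Thus $R=-H_1-D_2\bar D$ has zero leading block. For this $R$ we have $S_1'=S_1$ and $S_2'=\bar C+S_1=S_2$. □

**Remark 2.1** As in [11], the domain of $A$ may be any real vector space. Read $C$ as a linear functional, $\bar C$ as the matrix representing $C\circ A^-$, and $A^*(S)$ as the functional $\langle S,A(\cdot)\rangle$. The proofs are unchanged.

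## 3 CONCLUSION

The primal and dual parts of Wolkowicz's theorem both come from (2.6). In comparison with [11], the proof needs no norm estimate for boundedness, exposedness of faces, multiplier theorem, commutation argument or majorization. The spectral theorem serves only to construct the matrix $M$ in the statement.

The shortest alternative we know would combine the reduction in [11] with the proof of the Helstrom–Holevo lemma in [6]. It would pass to an equivalent program on $0\preceq W\preceq I_k$, bound its objective, show that the bound is attained, and analyze equality with support projections. It would then still have to show that the multipliers are feasible and close the gap. Our proof carries out this last step at a general feasible point. The bound and its attainment then need no separate argument, and the equality case reuses the fact (2.3) that gave dual feasibility. The proof of Theorem 2.1 does not even determine $\mathcal P^f$ or its polar.

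A small example shows why the singular case needs care. Let $A$ be the identity and

$$L=0,\qquad U=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Here $k=h=1$, and we may take $M=I$. The primal solutions are $\operatorname{diag}(T,0)$ with $0\le T\le1$. By Corollary 2.1, the dual solutions are exactly the pairs $(-R,\,C-R)$ with $R_{11}=0$. Both matrices in such a pair have a zero $(1,1)$ entry, while their $(1,2)$ entries differ. By (2.3) they cannot both be positive semidefinite, so $(\mathcal P^f)^+$ cannot be replaced by $\mathcal P$.
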